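# How Much Damping Does the Adaptive Stochastic Quasigradient Rule Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uryasev's adaptive stepsize rule, with base $a>1$, contains a damping term $\delta\rho$. We replace it by an arbitrary nondecreasing function $\psi(\rho)\ge0$ and consider convex problems on compact sets with unbiased quasigradients of norm at most 1. The Cesàro means approach the solution set almost surely in every such problem if and only if $\psi$ is positive and $\int_0^1d\rho/\psi(\rho)=\infty$. The iterates themselves need more. For $\psi(\rho)=\kappa\rho^2/\ln(1/\rho)$ near zero, they approach the solution set in every such problem if and only if $\kappa>\frac12\ln a$. The lower bounds come from explicit examples in one and two variables.

## 1 Introduction

We consider the minimization of a convex function $F(x)=Ef(x,\omega)$ over a convex compact set $X\subset R^n$ by the stochastic quasigradient method

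$$x^{s+1}=\pi_X(x^s-\rho_s\xi^s).\tag{1}$$

Uryasev [1], following [2], controls the stepsize by the rule

$$\rho_{s+1}=\rho_s\,a^{\langle\xi^{s+1},\,x^s-x^{s+1}\rangle-\psi(\rho_s)},\qquad a>1,\tag{2}$$

with $\psi(\rho)=\delta\rho$. If the bias of $\xi^s$ vanishes and $\delta$ exceeds a constant proportional to the size of the noise, he proves that the Cesàro means

$$\bar x^s=\frac1{S_s}\sum_{k=0}^s\rho_kx^k,\qquad S_s=\sum_{k=0}^s\rho_k,$$

approach the solution set almost surely (a.s.). The damping term $\psi$ is there to force $\rho_s\to0$. It has a high price: even for a linear objective, the error of $\bar x^s$ can be of order $1/\ln s$ or larger (Section 4).

We determine how far the damping can be reduced when the quasigradients are unbiased and bounded by a constant $G$. The table shows when convergence holds for *every* such problem.

| $\psi(\rho)$ near zero | means $\bar x^s$ | iterates $x^s$ |
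|---|---|---|
| $\delta\rho^\gamma$, with $\delta,\gamma>0$ | iff $\gamma\ge1$ | iff $1\le\gamma\le2$ |
| $\kappa\rho^2/\ln(1/\rho)$ | iff $\kappa>0$ | iff $\kappa>\frac12G^4\ln a$ |

Between the two thresholds there is a problem in which the stepsize exceeds a fixed level infinitely often and the iterates diverge, while the means converge. This region is out of reach of the argument in [1], which needs $\rho_s\to0$. With no damping at all, the means can return infinitely often to any neighborhood of the worst feasible point.

Stepsize control by successive directions goes back to Kesten [3], and rules like (2) are now called hypergradient methods [5]. The closest work besides [1, 2] is that of Ruszczyński and Syski [4], who analyze related exponential rules with linear damping and further safeguards. Negative results are known for other procedures. Noise defeats Pflug's inner-product diagnostic [6], and hypergradient feedback computed from a single sample need not converge [7]. We know of no earlier necessary and sufficient condition on the damping in (2).

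The telescoping of function values in (4) below is taken from [1]. We study the recurrence of the stepsize by Lamperti's method of Lyapunov functions [8], and we use an exponential drift estimate in the manner of Hajek [9].

Section 2 describes the algorithm and the idea of the analysis. Section 3 states the two criteria and proves their sufficiency. Section 4 compares rates of convergence. Section 5 contains the examples which show that the criteria cannot be improved.

## 2 Algorithm Description

Fix $a>1$ and a nondecreasing function $\psi:(0,\infty)\to[0,\infty)$, and put $\lambda=\ln a$. A *problem* consists of:

- a convex compact set $X$ and a function $F$ convex on a neighborhood of $X$;
- initial values $x^0\in X$ and $\rho_0>0$;
- vectors $\xi^s$, adapted to a filtration $(\mathcal F_s)$, such that

$$\|\xi^s\|\le1,\qquad g^s:=E_{s-1}\xi^s\in\partial F(x^s).\tag{3}$$

Here $E_s$ is expectation given $\mathcal F_s$, and $\mathcal F_{-1}$ is trivial. Both $\rho_s$ and $x^{s+1}$ are $\mathcal F_s$-measurable. The case $\|\xi^s\|\le G$ reduces to (3): divide $F$ and $\xi^s$ by $G$, and use the steps $G\rho_s$, the base $a^G$ and the damping $\psi(\cdot/G)/G$. This produces the factor $G^4$ in the table.

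Let $F^*$ be the optimal value and $X^*$ the solution set. We call the method *Cesàro convergent* if $F(\bar x^s)\to F^*$ a.s., and *convergent* if $\operatorname{dist}(x^s,X^*)\to0$ a.s. The letters $c,C$ denote positive nonrandom constants, independent of $s$, which may change from line to line. In almost sure statements the constant implied by $O(\cdot)$ may be random.

Put $\Delta^s=x^s-x^{s+1}$ and $U_s=\ln\rho_s+\lambda(F(x^s)-F^*)$. Rule (2) becomes

$$U_{s+1}=U_s+m_{s+1}-\lambda D_s-\lambda\psi(\rho_s),\tag{4}$$

where

$$m_{s+1}=\lambda\langle\xi^{s+1}-g^{s+1},\Delta^s\rangle,\qquad D_s=F(x^s)-F(x^{s+1})-\langle g^{s+1},\Delta^s\rangle\ge0.$$

The function $F$ is bounded on $X$, and $\|\Delta^s\|\le\min\{\rho_s,\operatorname{diam}X\}$. Therefore

$$\rho_s\le e^{U_s}\le C\rho_s,\quad |m_{s+1}|\le C\min\{1,\rho_s\},\quad E_sm_{s+1}=0,\quad E_sm_{s+1}^2\le\lambda^2\rho_s^2.\tag{5}$$

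The exponent in (2) is bounded above, so

$$|\rho_{s+1}-\rho_s|\le C\rho_s\eta(\rho_s),\qquad\eta(\rho):=\min\{1,\rho+\psi(\rho)\}.\tag{6}$$

The following informal picture guides the proofs. Near a flat minimum $D_s$ is negligible. Then $\ln(1/\rho_s)$ is a random walk with drift $\lambda\psi(\rho_s)$ and variance up to $\lambda^2\rho_s^2$. Such a walk escapes to infinity when the ratio of drift to variance at height $y$ is above the critical value $1/(2y)$. This gives the threshold for the iterates. Below it the walk keeps returning. However, a return from height $y$ consumes a total stepsize of about $e^y$, so the returns carry little weight in $\bar x^s$.

## 3 Convergence Analysis

We use two standard facts.

- **Martingale strong law** [10]. A square integrable martingale converges a.s. where its predictable variation stays bounded. Elsewhere its ratio to that variation tends to zero a.s.
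- **Robbins–Siegmund theorem** [11]. Let $V_s,\alpha_s,\beta_s\ge0$ be adapted, with $E_sV_{s+1}\le V_s-\alpha_s+\beta_s$ and $\sum\beta_s<\infty$ a.s. Then a.s. $V_s$ has a finite limit and $\sum\alpha_s<\infty$.

**Theorem 1.** *The method (1), (2) is Cesàro convergent for every problem satisfying (3) if and only if*

$$\psi(\rho)>0\ \text{ for all }\rho>0\qquad\text{and}\qquad\int_0^1\frac{d\rho}{\psi(\rho)}=\infty.\tag{7}$$

**Proof.** Necessity is shown by Problems 1 and 2 in Section 5. Assume (7). Then $\eta(0+)=0$.

**1. The sum of the steps is infinite.** Put $t_j=2^{-j}/\psi(2^{-j})$. By monotonicity of $\psi$ we have $\sum t_j=\infty$, and hence $\sum t_j/(1+t_j)=\infty$. It follows that
$$J(\rho):=\int_\rho^1\frac{dt}{\eta(2t)}\to\infty\quad\text{as }\rho\to0.$$
Suppose that $\sum\rho_s<\infty$ on some trajectory. Then $\rho_s\to0$, and (6) gives $\rho_{s+1}\ge\rho_s/2$ for large $s$. For these $s$, (6) also gives $J(\rho_{s+1})-J(\rho_s)\le C\rho_s$. So $J(\rho_s)$ is bounded above, a contradiction.

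**2. An estimate of the error.** Put $Q_s=\sum_{k\le s}\rho_k\eta(\rho_k)$ and fix $x^*\in X^*$. The projection inequality gives
$$\rho_k\langle\xi^k,x^k-x^*\rangle\le\tfrac12\|x^k-x^*\|^2-\tfrac12\|x^{k+1}-x^*\|^2+\rho_k\langle\xi^k,\Delta^k\rangle.$$
The last term is at most $C\rho_k\eta(\rho_k)$. The variables $e_k=\langle g^k-\xi^k,x^k-x^*\rangle$ are bounded martingale differences, and by convexity
$$S_s\,(F(\bar x^s)-F^*)\le C+CQ_s+\sum_{k=1}^s\rho_ke_k.$$
Replace $\rho_k$ by $\min\{1,\rho_{k-1}\}$ in the last sum. By (6), this changes it by at most $CQ_s$. The new sum is a martingale with predictable variation at most $CQ_s$. Since $Q_s\ge Q_0>0$, we obtain

$$F(\bar x^s)-F^*=O(Q_s/S_s)\quad\text{a.s.}\tag{8}$$

**3. Large steps are rare.** Let $L\ge e$, $\Phi(u)=\ln(1+Le^u)$ and $\bar\psi=\min\{1,\psi\}$. The function $\Phi$ is positive and increasing, and $0\le\Phi''(u)\le e^{-u}/L$. If $\rho_s\ge1/L$, then $\Phi'(U_s-\lambda)\ge1/(1+a)$.

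By (4), $U_{s+1}\le U_s-\lambda\bar\psi(\rho_s)+m_{s+1}$. Expanding $\Phi$ at $U_s-\lambda\bar\psi(\rho_s)$ and using (5), we get
$$E_s\Phi(U_{s+1})\le\Phi(U_s)-c\,\bar\psi(\rho_s)\mathbf 1\{\rho_s\ge1/L\}+C\rho_s/L,$$
with $c,C$ independent of $L$. Sum over the indices preceding the stopping time $\min\{s:S_s>L\}$. The last terms add up to at most $C$, so
$$E\sum_{s:\,S_s\le L}\bar\psi(\rho_s)\mathbf 1\{\rho_s\ge1/L\}\le C\ln L.$$
For $L=e^j$ the sum exceeds $j^3$ with probability at most $C/j^2$. The Borel–Cantelli lemma gives

$$\sum_{k\le s}\bar\psi(\rho_k)\mathbf 1\{\rho_k\ge1/S_s\}=O(\ln^3S_s)\quad\text{a.s.}\tag{9}$$

**4. Large steps have little total weight.** Fix $\varepsilon>0$ and let $\tau_1<\tau_2<\dots$ be the times at which $\rho_s>\varepsilon$. By (9), only $O(\ln^3S_s)$ of them are at most $s$.

By (5) and Hoeffding's lemma, $E_se^{\nu m_{s+1}}\le e^{C\nu^2}$. Since $\psi(\varepsilon)>0$, we can choose $\nu>0$ and $\beta<1$ such that
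$$E_se^{\nu U_{s+1}}\le\beta e^{\nu U_s}\quad\text{whenever }\rho_s>\varepsilon.$$
If $\tau_j+1<\tau_{j+1}<\infty$, the step before time $\tau_{j+1}$ is at most $\varepsilon$, so $U_{\tau_{j+1}}\le C$ by (5) and (6). Hence the variables $W_j=e^{\nu U_{\tau_j}}\mathbf 1\{\tau_j<\infty\}$ satisfy $W_1\le C$ and $EW_{j+1}\le\beta EW_j+C$.

Their expectations are therefore bounded. By the Borel–Cantelli lemma, $W_j=O(j^2)$ a.s., so $\rho_{\tau_j}=O(j^{2/\nu})$. With $K=3(1+2/\nu)$ we get

$$\sum_{k\le s}\rho_k\mathbf 1\{\rho_k>\varepsilon\}=O(\ln^KS_s)\quad\text{a.s.}\tag{10}$$

Thus $\limsup Q_s/S_s\le\eta(\varepsilon)$ a.s. Let $\varepsilon\to0$ and apply (8). ∎

For the iterates the criterion is an integral test.

**Theorem 2.** *Let $\varphi:R\to[0,\infty)$ be bounded, continuous and nonincreasing. Put*
$$\psi_\varphi(\rho)=\frac\lambda2\,\rho^2\varphi\Big(\ln\frac1\rho\Big),\qquad I=\int_0^\infty\exp\Big(-\int_0^y\varphi(t)\,dt\Big)dy.$$

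*(a) Suppose that $I<\infty$, that $\psi\ge\psi_\varphi$ near zero, and that (7) holds. Then for every problem satisfying (3), $\rho_s\to0$ a.s. and the method is convergent.*

*(b) Suppose that $I=\infty$ and that $\psi\le\psi_\varphi$ near zero. Then in Problem 4 of Section 5, which is one-dimensional, smooth and strictly convex, for all $x^0$ and $\rho_0$,*
$$\limsup\rho_s>0\quad\text{and}\quad\limsup\operatorname{dist}(x^s,X^*)>0\quad\text{a.s.}$$

**Proof.** Part (b) is proved in Section 5. In both parts we use the fact that finiteness of $I$ is unaffected by shifting the argument of $\varphi$ or by adding an integrable function to it. We prove (a).

**1. The steps are summable to some power.** Let $B=\sup\varphi$. For $y\ge0$, monotonicity gives $I\ge e^{-By}/\varphi(y)$, so $\varphi(y)\ge ce^{-By}$.

Put $Y_s=-U_s$, $\ell=\ln(1/\rho_s)$ and $A=\lambda\max_X(F-F^*)$. Then $Y_s\le\ell\le Y_s+A$. Define
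$$\tilde\varphi(y)=(1-e^{-y/2})_+\,\varphi(y+A+1),\qquad\Phi(y)=\int_y^\infty\exp\Big(-\int_0^t\tilde\varphi\Big)dt.$$
The function $\Phi$ is finite and decreases strictly to zero, and $\Phi''=\tilde\varphi\,|\Phi'|$.

Let $\rho=\rho_s$ be small and put $d=\frac12\lambda^2\rho^2\varphi(\ell)$. By (4), $Y_{s+1}\ge Y_s+d-m_{s+1}$. Every $y$ between $Y_s$ and $Y_s+d-m_{s+1}$ satisfies $|y-Y_s|\le C\rho\le1$, and consequently
$$\Phi''(y)\le(1-c\sqrt\rho)(1+C\rho)\,\varphi(\ell)\,|\Phi'(Y_s)|.$$
Also $E_s(d-m_{s+1})^2\le\lambda^2\rho^2(1+C\rho^2)$ and $|\Phi'(Y_s)|\ge\rho^B$. Fix an integer $p\ge3+2B$. By Taylor's formula there is $y_0$ such that, whenever $Y_s\ge y_0$,
$$E_s\Phi(Y_{s+1})\le\Phi(Y_s)-c\sqrt\rho\;d\,|\Phi'(Y_s)|\le\Phi(Y_s)-c\rho^p.$$

Hence $\Phi(\max\{Y_s,y_0\})$ is a positive supermartingale. Almost surely it converges and $\sum\rho_s^p\mathbf 1\{Y_s\ge y_0\}<\infty$. By (10), $\liminf\rho_s=0$, so the limit is zero. Therefore $Y_s\to\infty$ and $\sum\rho_s^p<\infty$ a.s.

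**2. The iterates approach $X^*$.** Put $V_s=\operatorname{dist}^2(x^s,X^*)$ and $r=\rho_{s-1}$. Then $V_{s+1}\le V_s+\zeta$, where
$$\zeta=-2\rho_s\langle\xi^s,x^s-\pi_{X^*}x^s\rangle+\rho_s^2.$$
For $r\le1$, inequality (6) gives
$$|\zeta|\le Cr,\qquad E_{s-1}\zeta\le-2r(F(x^s)-F^*)+Cr\eta(r).$$
Fix $\varepsilon>0$ and put $w_s=(V_s-\varepsilon)_+$. By compactness there is $\mu>0$ such that $F(x^s)-F^*\ge\mu$ whenever $w_s>0$. For $r$ below a suitable constant, Taylor's formula yields
$$E_{s-1}w_{s+1}^p\le w_s^p-p\mu r\,w_s^{p-1}+Cr^2(w_s^{p-2}+r^{p-2})\le w_s^p-\mu r\,w_s^{p-1}+Cr^p,$$
where the second step is Young's inequality. For the remaining values of $r$ the final bound holds with a larger $C$, because $w_s$ is bounded.

By the Robbins–Siegmund theorem, $w_s$ converges and $\sum\rho_{s-1}w_s^{p-1}<\infty$ a.s. Since $S_s\to\infty$, the limit is zero. As $\varepsilon$ is arbitrary, $V_s\to0$ a.s. ∎

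**Corollary.** *Under (3), the damping $\kappa\rho^2/\ln(1/\rho)$ near zero gives convergence for every problem exactly when $\kappa>\lambda/2$. The damping $\delta\rho^\gamma$ near zero, with $\delta,\gamma>0$, does so exactly when $1\le\gamma\le2$.*

**Proof.** In the first case take $\varphi(y)=2\kappa/(\lambda\max\{1,y\})$. In the second take a small constant $\varphi$ if $1\le\gamma\le2$, and $\varphi(y)=(2\delta/\lambda)e^{-(\gamma-2)y_+}$ if $\gamma>2$. For $\gamma<1$ use Problem 1. ∎

## 4 Choice of the Damping Term

Admissible damping terms differ greatly in speed. For the lower bounds we use the linear problem

$$X=[0,1],\qquad F(x)=x/3,\qquad P(\xi^s=1)=\tfrac23,\quad P(\xi^s=-1)=\tfrac13,\tag{11}$$

with independent $\xi^s$. Part (a) below reflects the familiar fact that linear damping produces steps of harmonic size (compare [4]).

**Theorem 3.** *The following statements hold almost surely.*

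*(a) If $\psi(\rho)=\delta\rho$ with $\delta>0$, then in problem (11) with $x^0>0$ we have $\liminf\,(F(\bar x^s)-F^*)\ln s>0$.*

*(b) Let $\psi$ be bounded, with $c\rho^2/\ln(1/\rho)\le\psi(\rho)\le C\rho^2$ near zero. For every problem satisfying (3) in which $F$ has a Lipschitz gradient, there is a constant $K$ such that $F(\bar x^s)-F^*=O(s^{-1/2}\ln^Ks)$.*

*(c) If $\psi$ is bounded and satisfies (7), then in problem (11) with $x^0>0$ we have $\liminf\,(F(\bar x^s)-F^*)\sqrt s>0$.*

**Proof.** (a) The martingale $\sum_{k\le s}m_{k+1}$ has predictable variation at most $CS_s$, so it is $o(S_s)$. By (4), $\rho_{s+1}=O(e^{-cS_s})$ with $c=\lambda\delta/2$. Thus $e^{cS_s}$ has bounded increments and $S_s=O(\ln s)$. It remains to note that $\bar x^s\ge\rho_0x^0/S_s$.

(b) Fix a small $\varepsilon$ and split $Q_s$ into three parts. Steps below $1/S_s$ contribute $O(1)$. Steps in $[1/S_s,\varepsilon]$ contribute $O(\ln^4S_s)$ by (9). Larger steps are covered by (10). So $Q_s$ is at most a fixed power of $\ln S_s$ for large $s$.

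Smoothness gives $D_s+\psi(\rho_s)\le C\min\{1,\rho_s^2\}$. By (4) and (5),
$$E_se^{-2U_{s+1}}\le e^{-2U_s}(1+C\rho_s^2)\le e^{-2U_s}+C.$$
Hence $E\sum_{k\le s}\rho_k^{-2}\le Cs^2$ for $s\ge1$. The Borel–Cantelli lemma along $s=2^j$ shows that this sum is $O(s^2\ln^2s)$. By Hölder's inequality, $s^3\le S_s^2\sum_{k\le s}\rho_k^{-2}$, so $1/S_s=O(s^{-1/2}\ln s)$. Now apply (8).

(c) Ratios of successive steps are bounded above and away from zero. If $\xi^k=-1$, then $x^{k+1}\ge\min\{1,\rho_k\}$, and so $\rho_{k+1}x^{k+1}\ge c\min\{1,\rho_{k-1}^2\}$. This event has conditional probability $1/3$ given $\mathcal F_{k-1}$.

Put $R_s=\sum_{k\le s}\min\{1,\rho_k^2\}$. The martingale strong law and $x^0>0$ give $R_s=O(\sum_{k\le s}\rho_kx^k)$. By the Cauchy–Schwarz inequality and (10), $S_s\le\sqrt{(s+1)R_s}+o(S_s)$. Therefore $1/\bar x^s=O(\sqrt{s/R_s})=O(\sqrt s)$. ∎

**Recommendation.** Under (3), the choice $\psi(\rho)=\delta\min\{1,\rho^2\}$, with any $\delta>0$, gives both kinds of convergence. For smooth problems it also attains the exponent $1/2$, which by (c) no bounded admissible damping improves.

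## 5 Counterexamples

In each problem $\mathcal F_s$ is generated by $\xi^0,\dots,\xi^s$.

**Problem 1. Excessive damping.** Suppose that $A=\int_0^1d\rho/\psi(\rho)<\infty$. By monotonicity, $\psi(\rho)\ge\rho/A$ on $(0,1]$. Take
$$X=[0,1],\qquad F(x)=\mu x,\qquad\xi^s=\mu,\qquad x^0=\rho_0=1,$$
where $0<\mu\le1$ and $\mu^2\le1/(2A)$.

By induction $\rho_{s+1}\le\rho_sa^{-\psi(\rho_s)/2}$. Hence $\rho_s-\rho_{s+1}\ge c\rho_s\psi(\rho_s)$, with $c$ independent of $\mu$. It follows that
$$c\rho_s\le\int_{\rho_{s+1}}^{\rho_s}\frac{d\rho}{\psi(\rho)},\qquad\sum_s\rho_s\le A/c.$$
For small $\mu$, all iterates and all means stay in $[1/2,1]$, whereas $X^*=\{0\}$.

**Problem 2. Damping that vanishes at a positive step.** Suppose that $\psi(2h)=0$ for some $h>0$. Take $\rho_0=2h$, $x^0=(h,h)$ and
$$X=[-2h,2h]^2,\qquad F(x)=\max\{|x_1|,\ |x_2|,\ h/2+x_1/4\}.$$
At the points $(h,h)$, $(-h,h)$, $(-h,-h)$, $(h,-h)$ choose the subgradients $(1,0)$, $(0,1)$, $(-1,0)$, $(0,-1)$, respectively.

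Successive subgradients are orthogonal. The step therefore stays equal to $2h$, and the method cycles through the four points. Thus $\bar x^s\to0$. But $F(0)=h/2$, while $F(-2h/5,0)=2h/5$. This completes the proof of Theorem 1.

**Problem 3. A linear objective without damping.** Problem 2 depends on a choice of subgradients at kinks. When $\psi\equiv0$, noise alone causes failure. We claim that in problem (11), for all $a$, $x^0$ and $\rho_0$,
$$\limsup\bar x^s=1\quad\text{a.s.},$$
although $1$ is the maximum point of $F$.

Here $D_s=0$, so $U_s$ is a martingale with bounded increments. Also $1/a\le\rho_{s+1}/\rho_s\le a$. The inequality $\ln\rho_{s+1}\ge\ln\rho_0-\lambda S_s$ shows that $S_s\to\infty$.

Since $E_sm_{s+1}^2=\frac89\lambda^2|\Delta^s|^2$, Taylor's formula gives
$$E_s\cosh U_{s+1}-\cosh U_s\ge c\,\Gamma_s,\qquad\Gamma_s:=|\Delta^s|^2\cosh U_s.$$
Given $\mathcal F_{s-1}$, the direction $-\xi^s$ points to the farther endpoint of $X$ with probability at least $1/3$. In that case $|\Delta^s|\ge\min\{\rho_s,1/2\}$. Moreover, $\cosh U_s\ge c\max\{\rho_s,1/\rho_s\}$. Hence $E_{s-1}\Gamma_s\ge c\rho_{s-1}$.

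Fix $t$. For large $N$ let $T=\min\{s\ge t:|U_s|\ge N\}$. Sum the last two estimates up to $T$, first truncating $T$ at a finite time. This gives
$$E_t\sum_{s=t+1}^T\rho_s\le C\,E_t\sum_{s=t+1}^T\Gamma_s\le Ce^N,$$
with $C$ independent of $t$ and $N$. In particular, $T<\infty$ a.s.

By optional stopping, $P(U_T\ge N\mid\mathcal F_t)\to1/2$ as $N\to\infty$. On this event $\rho_T\ge ce^N$. By Markov's inequality there is a constant $K$, independent of $t$, such that for large $N$
$$P(\rho_T\ge a,\ S_T\le K\rho_T\mid\mathcal F_t)\ge1/4.$$

Suppose that this event occurs and that $\xi^{T+1}=\dots=\xi^{T+k}=-1$. The latter has probability $3^{-k}$ given $\mathcal F_T$. Then $x^{T+2}=\dots=x^{T+k}=1$, and each of $\rho_{T+1},\dots,\rho_{T+k}$ is at least $\rho_T/a$. Consequently
$$1-\bar x^{T+k}\le S_{T+1}/S_{T+k}\le a(K+a)/k.$$
So, given any $\mathcal F_t$, some later mean is at least $1-a(K+a)/k$ with probability at least $3^{-k}/4$. By Lévy's zero–one law this happens infinitely often a.s. Letting $k\to\infty$ proves the claim.

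**Problem 4. A location problem with a flat minimum.** This is a one-dimensional problem of the type used in the experiments of [1]. Let $X=[-1,1]$, and let $\theta,\theta^0,\theta^1,\dots$ be independent with density $\frac32t^2$ on $X$. Put
$$F(x)=E|x-\theta|,\qquad\xi^s=\operatorname{sign}(x^s-\theta^s).$$
On $X$ we have $F(x)=(3+x^4)/4$. Thus $g^s=(x^s)^3$ and $X^*=\{0\}$.

**Proof of Theorem 2(b).** Write $\rho=\rho_s$, $\ell=\ln(1/\rho)$ and $x=x^{s+1}$. The estimates in steps 1–3 hold when $\rho$ is below a small constant. In that range $\psi(\rho)\le C\rho^2$.

**1. Curvature and variance.** We have $|\Delta^s|=\rho$ unless $|x|=1$. Hence
$$0\le D_s\le3\rho^2(x^2+\rho^2),\qquad E_sm_{s+1}^2=\lambda^2\rho^2(1-x^6).$$

**2. A correction for the distance to the solution.** Put $H_s=e^{U_s/2}(x^{s+1})^2$. By (4)–(6), $|H_{s+1}-H_s|\le C\rho^{3/2}$, and
$$e^{U_{s+1}/2}\le e^{U_s/2}\big(1+\tfrac12m_{s+1}+C\rho^2\big),\qquad(x^{s+2})^2\le x^2-2\rho x\xi^{s+1}+C\rho^2.$$
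Multiplying these inequalities and taking expectations gives
$$E_sH_{s+1}\le H_s-2\rho^{3/2}x^4+C\rho^{5/2}.$$
Let $Z_s=H_s-U_s$ and $\zeta=Z_{s+1}-Z_s$. Then $|\zeta+m_{s+1}|\le C\rho^{3/2}$. By step 1 and the assumption $\psi\le\psi_\varphi$,
$$E_s\zeta\le\tfrac12\lambda^2\rho^2\varphi(\ell)+C\rho^2x^2-2\rho^{3/2}x^4+C\rho^{5/2},$$
$$E_s\zeta^2\ge\lambda^2\rho^2-C\rho^2x^2-C\rho^{5/2}.$$

**3. A Lyapunov function.** Define
$$\hat\varphi(y)=\varphi(y-2)+e^{-y/4},\qquad\Phi(y)=\int_0^y\exp\Big(-\int_0^t\hat\varphi\Big)dt.$$
Since $I=\infty$, we have $\Phi(y)\to\infty$ as $y\to\infty$. Every $y$ between $Z_s$ and $Z_{s+1}$ satisfies $0\le y\le\ell+2$ and $|y-Z_s|\le C\rho$. Therefore
$$-\Phi''(y)\ge\big(\varphi(\ell)+c\rho^{1/4}\big)(1-C\rho)\,\Phi'(Z_s).$$
In Taylor's formula the two terms $\frac12\lambda^2\rho^2\varphi(\ell)$ cancel, leaving
$$E_s\Phi(Z_{s+1})-\Phi(Z_s)\le\Phi'(Z_s)\big[C\rho^2x^2-2\rho^{3/2}x^4+C\rho^{5/2}-c\rho^{9/4}\big].$$
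Now $C\rho^2x^2\le2\rho^{3/2}x^4+C^2\rho^{5/2}/8$. Hence there is $r\in(0,1)$ such that

$$E_s\Phi(Z_{s+1})\le\Phi(Z_s)-c\,\Phi'(Z_s)\rho_s^{9/4}\quad\text{whenever }\rho_s\le r.\tag{12}$$

**4. The step returns.** Fix $t$. On the event $\{\rho_t\le r\}$, stop the process at the first later time when $\rho_s>r$. By (12), the stopped sequence $\Phi(Z_s)$ is a nonnegative supermartingale.

On almost every trajectory that is never stopped, $\Phi(Z_s)$ is bounded and $\sum\Phi'(Z_s)\rho_s^{9/4}<\infty$. The first property makes $Z_s$ bounded. Then $\rho_s$ and $\Phi'(Z_s)$ are bounded away from zero, which contradicts the second property. Since $t$ is arbitrary, $\rho_s>r$ infinitely often a.s.

At each such time, either $|x^{s+1}|=1$ or $|x^{s+1}-x^s|>r$. Hence $\limsup|x^s|\ge r/2$ a.s. ∎

In particular, let $\psi$ be bounded and equal to $\kappa\rho^2/\ln(1/\rho)$ near zero, with $0<\kappa\le\frac12\ln a$. In Problem 4 the iterates then a.s. fail to approach the solution. Yet by Theorem 3(b), the error of their Cesàro means is $O(s^{-1/2})$ up to a power of $\ln s$.
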